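# How Much Smoothness Does Empirical Risk Minimization Need? Sharp High-Dimensional Rates under Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization, empirical risk minimization (ERM) can need a sample as large as the dimension $d$, even for smooth losses. We determine exactly how much additional smoothness removes this obstacle when the expected loss grows like the $p$-th power of the distance on a ball around its minimizer. We assume convex losses with bounded Hessians, Hölder smoothness of order $s>2$, and bounded gradient noise at the optimum.

The threshold is $s=1+p/2$. Above it, every empirical minimizer converges at a dimension-free rate once the sample size $n$ is polylogarithmic in $d$. At or below it, the empirical minimizer can be unique and have constant excess risk, with $d$ polynomial in $n$.

More precisely, suppose that $s\le p$ or that $p$ is an even integer; all other cases reduce to these. For $d$ between a polynomial and a stretched exponential in $n$, the worst-case distance from ERM to the optimum is $\Theta(n^{-\gamma})$, where
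$$\gamma=\frac1{2p-2}\,\min\Big\{1,\frac{(2s-2-p)_+}{s-2}\Big\}.$$
Thus ERM is minimax optimal for $s\ge p$, and consistent but polynomially suboptimal for $1+p/2<s<p$. Our excess risk bounds also match when $\min\{s,p\}\le4$.

## 1. Introduction

Stochastic convex optimization (SCO) is the problem
$$\min_{w\in\mathcal W}F(w)=\mathbb E_{f\sim\mathbb P}[f(w)],$$
where $\mathcal W\subseteq\mathbb R^d$ and the random function $f$ are convex. Let $w_*$ be a minimizer and $F_*=F(w_*)$. Given independent draws $f_1,\dots,f_n$, ERM returns a minimizer $\widehat w$ of $\widehat F=\frac1n\sum_if_i$ over $\mathcal W$.

Stochastic approximation (SA) solves this problem at rates that do not depend on $d$, whereas ERM in general does not (Shalev-Shwartz et al., 2009; Feldman, 2016). Zhang, Yang and Jin (2017) asked how far smoothness improves ERM. They obtained fast rates in $n$, including an $O(1/n^2)$-type bound under strong convexity, and asked whether strong convexity can be weakened. For general losses, their bounds need $n\gtrsim d$. So do the later bounds of Liu et al. (2018) under the growth condition $F(w)-F_*\gtrsim\|w-w_*\|^p$.

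This leaves a basic question: *can smoothness make plain ERM as good as SA when $n\ll d$, and how much smoothness does that take?*

If $\nabla^2F(w_*)$ is nonsingular and the Hessians are Lipschitz, a classical local argument gives a positive answer. For $p>2$ the Hessian at $w_*$ may vanish, and that argument gives nothing. We answer the question for every growth exponent $p\ge2$ and every smoothness order $s>2$. Here $s=2$ corresponds to Lipschitz gradients and $s=3$ to Lipschitz Hessians.

Our results hold under the assumptions of Section 3.1 and are summarized in Table 1.

- If $s\ge p$, ERM attains the distance $O(n^{-1/(2p-2)})$ of SA once $n\ge\operatorname{polylog}d$ (Corollary 2). It needs no regularizer and no knowledge of $p$.
- If $1+p/2<s<p$, ERM still has a dimension-free rate once $n\ge\operatorname{polylog}d$. The exponent is strictly smaller, and we determine it exactly (Corollary 2 and Theorem 4).
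- If $s\le1+p/2$, the empirical minimizer can be unique and have constant excess risk for $n$ up to a power of $d$ (Theorem 4).
- If $s\ge p$, $p\le4$, and the losses are nonnegative and globally smooth, the excess risk is $O\big((F_*/n+1/n^2)^{p/(2p-2)}\big)$ once $n\ge\operatorname{polylog}d$ (Corollary 3). For small $F_*$ this is faster than $1/n$, without strong convexity.

For example, take quartic growth, $p=4$. With bounded third derivatives, ERM can fail completely. With $s=3.5$, its worst-case distance to $w_*$ is of order $n^{-1/9}$. With bounded fourth derivatives, it attains the optimal order $n^{-1/6}$.

**Table 1.** Bounds for ERM under growth of order $p$. Our entries are worst-case rates at constant confidence, for the pairs $(s,p)$ and dimensions specified in Remark 4. In the first row, $\lambda$ is the strong convexity modulus and $\kappa$ the condition number.

| | Conditions | Distance to $w_*$ | Excess risk |
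|---|---|---|---|
| Zhang et al. (2017) | $s=2$, $f\ge0$, $F$ strongly convex, $n=\widetilde\Omega(\kappa d)$ | | $O(\frac1{\lambda n^2}+\frac{\kappa F_*}n)$ |
| Liu et al. (2018) | Lipschitz losses | $\widetilde O((d/n)^{\frac1{2p-2}})$ | $\widetilde O((d/n)^{\frac p{2p-2}})$ |
| This work | $s\ge p$ | $\Theta(n^{-\frac1{2p-2}})$ | $\Theta(n^{-\frac p{2p-2}})$ if $p\le4$ |
| This work | $1+p/2<s<p$ | $\Theta(n^{-\gamma})$ | $\Theta(n^{-s\gamma})$ if $s\le4$ |
| This work | $s\le1+p/2$ | $\Omega(1)$ | $\Omega(1)$ |

## 2. Related Work

### 2.1. ERM for Stochastic Optimization

Feldman (2016) showed that ERM may need $\Omega(d)$ samples, even for smooth losses. Carmon et al. (2024) proved that its worst-case excess risk for Lipschitz losses is $\widetilde\Theta(d/n+1/\sqrt n)$. Burla and Livni (2026) gave nonsmooth examples in linear dimension where the empirical minimizer is unique and overfits. Our lower bound uses Feldman's random subsets of nearly orthogonal vectors. To make the minimizer unique, it uses a simple version of Burla and Livni's idea of decoding the sample from auxiliary variables.

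Dimension-free bounds follow from stability when the individual losses are strongly convex or a regularizer is added (Shalev-Shwartz et al., 2009; Klochkov and Zhivotovskiy, 2021; Liu and Tong, 2024). We assume neither. Under a growth condition on $F$ alone, SA attains distance $\widetilde O(n^{-1/(2p-2)})$ for Lipschitz losses (Ramdas and Singh, 2013). The closest work on ERM is Liu et al. (2018). It allows nonunique minimizers and gives rates adapted to $F_*$, but its bounds are powers of $d/n$.

Higher-order smoothness has been used to localize ERM around an optimum with nonsingular Hessian (Zhang et al., 2013; Frostig et al., 2015). Jiang and Pananjady (2026) give recent results in that setting. Our case $p=2$ is of this known kind; the new phenomena occur for $p>2$.

### 2.2. ERM for Supervised Learning

For losses that depend on a linear prediction, contraction inequalities give dimension-free bounds (Sridharan et al., 2009; Srebro et al., 2010; Zhang et al., 2017, Theorem 7). Self-concordance gives refined bounds in terms of a nonsingular or regularized Hessian at the optimum (Marteau-Ferey et al., 2019; Ostrovskii and Bach, 2021). Our losses need have neither structure.

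## 3. Sharp Rates of ERM

We state the assumptions, then the upper bounds, and then the matching lower bounds.

### 3.1. Assumptions

Norms of vectors are Euclidean, and norms of derivatives are multilinear operator norms. Write $s=k+\alpha$, with an integer $k\ge2$ and $\alpha\in(0,1]$. Let $\mathcal B$ be the closed ball of radius $R$ about $w_*$.

**Assumption 1.** The domain $\mathcal W$ is closed and convex. On an open convex set containing $\mathcal W\cup\mathcal B$, the random function $f$ is convex and has finite expectation.

**Assumption 2.** Almost surely, $f$ is $k$ times continuously differentiable near $\mathcal B$, and for all $w,w'\in\mathcal B$,
$$\nabla^2f(w)\preceq LI,\qquad\|\nabla^kf(w)-\nabla^kf(w')\|\le H\|w-w'\|^\alpha .$$

**Assumption 3.** The gradient noise at the optimum satisfies $\|\nabla f(w_*)-\nabla F(w_*)\|\le M$ almost surely, and $\mathbb E\|\nabla f(w_*)-\nabla F(w_*)\|^2\le\sigma^2$, where $\sigma\le M$.

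Define
$$D(x)=F(w_*+x)-F(w_*)-\langle\nabla F(w_*),x\rangle .$$

**Assumption 4.** For some $p\ge2$ and $\lambda>0$, we have $D(x)\ge\lambda\|x\|^p$ whenever $\|x\|\le R$.

**Remark 1.** Assumption 4 concerns only the expected function, and only its growth from one point. Individual losses may be flat in most directions. If $w_*$ is interior to $\mathcal W$, then $D$ is the excess risk and this is the usual growth condition. If constraints are active, we require growth on the whole ball $\mathcal B$, including its infeasible part.

### 3.2. Risk Bounds for SCO

For $0<\delta\le1/2$, put
$$\Lambda_0=\log\frac2\delta,\qquad\Lambda=\log\frac{2d}\delta,\qquad\varepsilon_n=\sigma\sqrt{\frac{\Lambda_0}n}+\frac{M\Lambda_0}n .$$
Let $s'=\min\{s,4\}$. Set $H'=H$ if $s\le4$, and $H'=C_s(LR^{-2}+HR^{s-4})$ otherwise, where $C_s$ depends only on $s$.

Our main upper bound needs growth at a single radius only.

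**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $r,\Delta>0$ be such that $D(x)\ge\Delta$ whenever $\|x\|=r$. Define*
$$\ell=256s^2\,r\,\max\Big\{1,\Big(\frac{16s^2Hr^s}{\Delta}\Big)^{1/(s-2)}\Big\}.\tag{1}$$
*Assume that $\ell\le R$ and*
$$\Delta\ge100\Big(\varepsilon_nr+\frac{L\ell^2\Lambda}n\Big).\tag{2}$$
*Then, with probability at least $1-\delta$, every $w\in\mathcal W$ with $\widehat F(w)\le\widehat F(w_*)+\Delta$ satisfies*
$$\|w-w_*\|\le\ell,\qquad F(w)-F_*\le27\Delta+7H'\ell^{s'}.$$

**Remark 2.** The theorem covers all exact and all $\Delta$-approximate empirical minimizers. The ratio $\ell/r$ bounds how much farther the empirical sublevel set can extend than the population one. For convex polynomial losses of bounded degree we may take $H=0$, and this ratio is a constant.

Under Assumption 4, define
$$\theta=\min\Big\{1,\frac{(2s-2-p)_+}{s-2}\Big\},\qquad\gamma=\frac\theta{2p-2}.$$
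In the next two corollaries, $C$ depends only on $s,p,L,H,M,\lambda,R$.

**Corollary 2.** *Suppose that Assumptions 1–4 hold with $s>1+p/2$. Let $\chi=(2p-2)/(p-2+2\theta)$. If $n\ge C\Lambda^\chi$, then with probability at least $1-\delta$, every empirical minimizer satisfies*
$$\|\widehat w-w_*\|\le C\Big(\frac{\Lambda_0}n\Big)^{\gamma},\qquad F(\widehat w)-F_*\le C\Big(\frac{\Lambda_0}n\Big)^{\gamma\min\{s,p,4\}}.$$

**Corollary 3.** *Suppose that Assumptions 1–4 hold with $p\le\min\{s,4\}$, and that $f$ is nonnegative and $L$-smooth on $\mathbb R^d$. If $n\ge C\Lambda^{p-1}$, then with probability at least $1-\delta$, every empirical minimizer satisfies*
$$F(\widehat w)-F_*\le C\Big(\frac{F_*\Lambda_0}n+\frac{\Lambda_0^2}{n^2}\Big)^{p/(2p-2)}.$$

**Remark 3.** When $F_*=O(1/n)$, Corollary 3 gives $O(n^{-p/(p-1)})$. This is $O(n^{-2})$ for quadratic growth and $O(n^{-4/3})$ for quartic growth.

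For $s>1+p/2$ and any fixed accuracy, Theorem 1 with a fixed small $r$ shows that $O(\log d)$ samples suffice. The logarithm is necessary, by an example in the style of Shalev-Shwartz et al. (2009). Take $f(w)=\sum_jz_jw_j^2$ on the unit ball, with independent fair bits $z_j$. If $d\ge2^n$, then with probability at least $1-1/e$ some coordinate is absent from $\widehat F$.

### 3.3. Lower Bounds

Call a pair $(s,p)$ with $s>2$ and $p\ge2$ *admissible* if $s\le p$ or $p$ is an even integer. This loses nothing. For any other pair, smoothness forces Assumption 4 to hold with the smaller exponent $2\lfloor p/2\rfloor$ (Appendix G).

**Theorem 4.** *Let $(s,p)$ be admissible. There are constants $c,C>0$, depending only on $s$ and $p$, with the following property. For every $n\ge C$ and $d\ge Cn^{1+6/(p-1)}$, some distribution satisfies Assumptions 1–4 with*
$$\mathcal W=\mathcal B,\qquad R=2,\qquad L,H,M\le C,\qquad\lambda\ge c,$$
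*and, with probability at least $1/4$, the empirical minimizer is unique and satisfies*
$$\|\widehat w-w_*\|\ge cn^{-\gamma},\qquad F(\widehat w)-F_*\ge cn^{-\gamma\min\{s,p\}}.$$

**Remark 4.** Let $(s,p)$ be admissible. If $s>1+p/2$ and
$$Cn^{1+6/(p-1)}\le d\le\exp(cn^{1/\chi}),$$
then the distance bounds of Corollary 2 and Theorem 4 match up to constants. The excess risk bounds match when $\min\{s,p\}\le4$.

If $s\le1+p/2$, then $\gamma=0$, and ERM can have constant excess risk for $n$ up to $cd^{(p-1)/(p+5)}$. In particular, for losses that are only assumed to have Lipschitz gradients, no growth exponent $p>2$ yields a sample size polylogarithmic in $d$.

**Remark 5.** For admissible pairs, no estimator can beat the distance $n^{-1/(2p-2)}$. The standard example is $f(v)=|v|^p-\zeta v$ with a random sign $\zeta$. The cases $\mathbb E\zeta=\pm c/\sqrt n$ cannot be reliably distinguished, and their minimizers are that far apart. SA attains this rate, up to logarithms, on the instances of Theorem 4. The slower rates for $s<p$ are therefore a property of ERM.

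## 4. Analysis

We explain the main ideas and then prove Theorems 1 and 4. The lemmas and corollaries are proved in the appendices. We translate so that $w_*=0$.

### 4.1. The Key Idea

Let
$$D_f(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle,\qquad\widehat D=\frac1n\sum_iD_{f_i},\qquad\xi=\nabla\widehat F(0)-\nabla F(0).$$
Each $D_f$ is convex and nonnegative, $\mathbb ED_f=D$, and
$$\widehat F(x)-\widehat F(0)=\langle\nabla F(0),x\rangle+\widehat D(x)+\langle\xi,x\rangle.\tag{3}$$

A covering argument would control $\widehat D$ at exponentially many points. We control it at only $O(d)$ points, which costs a factor of $\log d$. There are three steps.

1. Although $D$ may have no curvature at the optimum, growth forces it to have curvature in *every* direction at certain nearby points. The gradients at these points surround the origin.
2. Smoothness makes this curvature persist over a short distance. The slope gained over that distance is never lost, by convexity.
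3. We cancel the noise $\xi$ by a convex combination of the gradients at these points. That combination depends on the data, so we pair the noise of each half of the sample with the curvature of the other half.

The first step uses touching paraboloids, as in the Alexandrov–Bakelman–Pucci method (Caffarelli and Cabré, 1995). The third resembles cross-fitting (Chernozhukov et al., 2018), although here it occurs only in the analysis.

### 4.2. Proof of Theorem 1

Set
$$\mu=\frac\Delta{4r^2},\qquad\tau=\min\Big\{r,\Big(\frac{\mu}{4s^2H}\Big)^{1/(s-2)}\Big\},\qquad\beta=\frac{\mu\tau}{4s^2},$$
with $\tau=r$ if $H=0$. Then (1) says that $\beta=16\Delta/\ell$. Also $\beta r\le\Delta/16$. Since $\Delta\le Lr^2/2$, condition (2) implies $n\ge2$.

**Lemma 1.** *Let $Y=\{y:\|y\|\le r,\ \nabla^2D(y)\succeq\mu I,\ \|\nabla D(y)\|\le\Delta/r\}$. The convex hull of $\nabla D(Y)$ contains the ball of radius $\Delta/(2r)$ about the origin.*

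**Lemma 2.** *Let $g$ be convex on $\mathcal B$ and satisfy Assumption 2. If $y\in\mathcal B$ and $\nabla^2g(y)\succeq\frac\mu2I$, then for all $x\in\mathcal B$,*
$$g(x)\ge g(y)+\langle\nabla g(y),x-y\rangle+\beta(\|x-y\|-\tau).$$

These two lemmas give a uniform lower bound for each fixed linear perturbation.

**Lemma 3.** *Fix $b$ with $\|b\|\le\Delta/(2r)$. Let $\widetilde D$ be the average of $m\ge n/3$ independent copies of $D_f$. With probability at least $1-\delta/5$,*
$$\widetilde D(x)+\langle b,x\rangle\ge\frac\beta2\|x\|-2\Delta\qquad\text{for all }x\in\mathcal B.$$

Split the sample into parts $I_1,I_2$ of sizes $n_1,n_2\ge n/3$. For $l=1,2$, let
$$\widehat D_l=\frac1{n_l}\sum_{i\in I_l}D_{f_i},\qquad\xi_l=\frac1n\sum_{i\in I_l}\big(\nabla f_i(0)-\nabla F(0)\big).$$
Put $b_1=2n\xi_2/n_1$ and $b_2=2n\xi_1/n_2$. Then $b_l$ is independent of $\widehat D_l$, and
$$\widehat D(x)+2\langle\xi,x\rangle=\sum_{l=1}^2\frac{n_l}n\big(\widehat D_l(x)+\langle b_l,x\rangle\big).$$

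By the vector Bernstein inequality (Lemma 6), each bound $\|\xi_l\|\le6\varepsilon_n$ holds with probability at least $1-\delta/5$. Together with (2), these bounds give $\|b_l\|\le36\varepsilon_n\le\Delta/(2r)$. Apply Lemma 3 to each part, conditionally on the other. With probability at least $1-4\delta/5$,
$$\widehat D(x)+2\langle\xi,x\rangle\ge\frac\beta2\|x\|-2\Delta\qquad\text{for all }x\in\mathcal B.$$

On this event, let $x\in\mathcal W\cap\mathcal B$ satisfy $\widehat F(x)\le\widehat F(0)+\Delta$. By (3),
$$\langle\nabla F(0),x\rangle+\frac12\widehat D(x)+\frac{4\Delta}\ell\|x\|\le2\Delta.\tag{4}$$
All three terms are nonnegative, the first by optimality of $w_*$. Hence $\|x\|\le\ell/2<R$. The set $\{x\in\mathcal W:\widehat F(x)\le\widehat F(0)+\Delta\}$ is convex and contains $0$, so it has no points outside $\mathcal B$ either. This proves the distance bound.

For the excess risk, we compare each loss with its quadratic part.

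**Lemma 4.** *Almost surely, for all $x\in\mathcal B$,*
$$\tfrac13x^\top\nabla^2f(0)x-H'\|x\|^{s'}\le D_f(x)\le x^\top\nabla^2f(0)x+H'\|x\|^{s'}.$$

Let $\Sigma=\nabla^2F(0)$, $\widehat\Sigma=\nabla^2\widehat F(0)$ and $\nu=\Delta/\ell^2\le L$. The positive semidefinite matrices
$$(\Sigma+\nu I)^{-1/2}\,(\nabla^2f_i(0)+\nu I)\,(\Sigma+\nu I)^{-1/2}$$
have mean $I$ and norm at most $2L/\nu$. By the matrix Chernoff bound (Lemma 7) and (2), we have $\Sigma\preceq2\widehat\Sigma+\nu I$, except with probability at most $de^{-n\nu/(16L)}\le\delta/5$.

Write $E=H'\ell^{s'}$. Inequality (4) gives $\widehat D(x)\le4\Delta$. Using Lemma 4 twice,
$$D(x)\le x^\top\Sigma x+E\le2x^\top\widehat\Sigma x+\Delta+E\le6\big(\widehat D(x)+E\big)+\Delta+E\le25\Delta+7E.$$
Adding $\langle\nabla F(0),x\rangle\le2\Delta$ completes the proof. ∎

### 4.3. Proof of Theorem 4

In this proof, constants depend only on $s,p$, and $n$ is sufficiently large. Let $\zeta$ be a uniform sign and $\bar\zeta$ its sample mean. By the central limit theorem, $\bar\zeta\ge1/(2\sqrt n)$ with probability at least $0.3$.

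If $s\ge p$, take $f(v,t)=|v|^p-\zeta v+\|t\|^2$ on $\mathbb R\times\mathbb R^{d-1}$. Admissibility gives Assumption 2. On the event above, the unique empirical minimizer is $((\bar\zeta/p)^{1/(p-1)},0)$, which proves the claim.

From now on, let $2<s<p$, so that $\theta<1$. Define $r$ and $\ell$ by
$$(p+6)r^{p-1}=\frac1{2\sqrt n},\qquad\ell=r^\theta.$$
Then $2r\le\ell\le1$ and $\ell\asymp n^{-\gamma}$. We construct losses whose expectation grows at every scale, but whose empirical average has a segment of minimizers of length $\ell$.

**Step 1: scales and directions.** For the integers $j\ge0$ with $2^jr\le1$, set
$$\rho_j=2^jr,\qquad\tau_j=\rho_j\min\{1,\rho_j/\ell\}.$$
Note that $\tau_{j+1}\ge2\tau_j$ and $\tau_j\ell\le\rho_j^2$. Let $\eta=\tau_0=r^2/\ell\le\ell/4$ and $K=\lceil20/\eta^2\rceil$.

Choose a set $U$ of $2^{n+2}$ unit vectors in $\mathbb R^{d-2}$ whose pairwise inner products are at most $\eta/K$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this when $d\ge Cn\eta^{-6}$. Our assumption on $d$ suffices, because $\eta\ge r^2\asymp n^{-1/(p-1)}$.

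By Gershgorin's theorem, any $K$ or fewer of these vectors satisfy $\sum uu^\top\preceq(1+\eta)I$. For $\|t\|\le3$, let $T(t)=\{u\in U:|\langle u,t\rangle|>\eta\}$. If $T(t)$ contained $K$ vectors, we would get $20\le K\eta^2\le(1+\eta)\|t\|^2\le18$. Therefore
$$\sum_{u\in T(t)}uu^\top\preceq(1+\eta)I\qquad(\|t\|\le3).\tag{5}$$

**Step 2: removing curvature along random directions.** Fix an even $C^\infty$ function $\psi$ that vanishes on $[-1,1]$, with $0\le\psi''\le1$ and $\psi''=1$ outside $(-2,2)$. Put $\psi_\tau(x)=\tau^2\psi(x/\tau)$. Then
$$\tfrac12(|x|-2\tau)_+^2\le\psi_\tau(x)\le\tfrac12x^2.$$
Let $V$ be a uniformly random subset of $U$, independent of $\zeta$, and define
$$G_j(t)=\frac{1+\eta}2\|t\|^2-\sum_{u\in V}\psi_{\tau_j}(\langle u,t\rangle).$$
Only vectors in $T(t)$ contribute to the sum. By (5), for $\|t\|\le3$,
$$0\preceq\nabla^2G_j(t)\preceq2I,\qquad G_j(t)\ge0,\qquad\mathbb EG_j(t)\ge\tfrac14\|t\|^2.\tag{6}$$
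In contrast, for every $u\in V$,
$$G_j(\ell u)\le\tfrac12\eta\ell^2+2\tau_j\ell\le3\rho_j^2.\tag{7}$$

**Step 3: the loss.** Let $\varphi$ be the convolution of $(x-4)_+$ with a smooth even probability density supported on $[-1,1]$. It is convex and nondecreasing, vanishes for $x\le3$, equals $x-4$ for $x\ge5$, and satisfies $\varphi(x)\ge(x-4)_+$. Set
$$g_0(v,t)=\frac{G_0(t)}{r^2}+\varphi\Big(9-\frac{6v}r\Big),\qquad g_j(v,t)=\frac{G_j(t)}{\rho_j^2}\quad(j\ge1).$$
For $z=(\zeta,V)$, define
$$f_z^0(v,t)=|v|^p-(\zeta-6r^{p-1})v+\sum_j\rho_j^p\,\varphi\big(g_j(v,t)\big)+\ell^{s-2}\sum_{u\in U\setminus V}\psi_{\ell/4}(\langle u,t\rangle).\tag{8}$$
This function is convex for $\|t\|<3$, and its gradient at the origin is $(-\zeta,0)$.

**Lemma 5.** *On the ball of radius $2$, the function $f_z^0$ satisfies Assumption 2 with $L,H\le C$.*

**Step 4: growth of the expectation.** Let $F^0=\mathbb Ef_z^0$, and note that $F^0(0)=r^p$. Using $\varphi(x)\ge x-4$ twice gives
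$$r^p\varphi(g_0)+6r^{p-1}v-r^p\ge r^{p-2}G_0(t).$$
By (6) and Jensen's inequality,
$$F^0(v,t)-F^0(0)\ge|v|^p+\frac{r^{p-2}}4\|t\|^2+\sum_{j\ge1}\rho_j^p\,\varphi\Big(\frac{\|t\|^2}{4\rho_j^2}\Big)+\frac{\ell^{s-2}}2\sum_{u\in U}\psi_{\ell/4}(\langle u,t\rangle).\tag{9}$$
If $\|t\|\le10r$, the second term is at least $c\|t\|^p$. If $10r<\|t\|\le2$, choose $j\ge1$ with $5\rho_j\le\|t\|<10\rho_j$. The corresponding summand is at least $\rho_j^p\ge(\|t\|/10)^p$. Thus $F^0$ is minimized at the origin and grows with order $p$.

**Step 5: a distant empirical minimizer.** With probability at least $1-e^{-4}$, some $u\in U$ belongs to all of $V_1,\dots,V_n$. Call the sample *bad* if this happens and $\bar\zeta\ge1/(2\sqrt n)$. A sample is bad with probability at least $1/4$.

For a bad sample, the empirical average of the first two terms of (8) is minimized at
$$\widehat v=\Big(\frac{\bar\zeta-6r^{p-1}}p\Big)^{1/(p-1)}\in[r,1].$$
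All remaining terms are nonnegative, and they vanish at $(\widehat v,\ell u)$ for every sampled loss. Indeed, $\varphi(9-6\widehat v/r)=0$, so (7) gives $g_j\le3$ for all $j$. Moreover, every $u'\ne u$ in $U$ has $|\langle u',\ell u\rangle|\le\ell/4$.

Hence $(\widehat v,\ell u)$ is an empirical minimizer. Its norm is at least $\ell$. By the last term of (9), its excess risk is at least $\ell^s/16$.

**Step 6: uniqueness.** The variable $z$ is uniform on a finite set with more than $n$ elements. Choose numbers $e_z\in[0,1]$ that are linearly independent over $\mathbb Q$, and put $c_z=e_z-\mathbb Ee_z$. The sample mean $\bar c$ determines the sample up to order, and is never zero.

We can therefore choose a smooth compactly supported map $\Theta:\mathbb R\to\mathbb R^{d-1}$ with $\Theta(0)=0$ and $\Theta(\bar c)=(\widehat v,\ell u)$ for each bad sample. Add one coordinate $a$, and set
$$f_z(v,t,a)=f_z^0(v,t)+(a-c_z)^2+\epsilon\,\|(v,t)-\Theta(a)\|^2.$$
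The Hessian of the last term is positive semidefinite, apart from a contribution $-2\epsilon\langle(v,t)-\Theta(a),\Theta''(a)\rangle$ to the $(a,a)$ entry. For small enough $\epsilon>0$, the loss is thus convex on the open ball of radius $3$. Decreasing $\epsilon$ further, the derivatives of the last term up to order $k+1$ have norm at most $1$ there.

Up to a constant, the new terms add to $F^0$ a function that is at least $a^2$ and vanishes at the origin. Assumptions 1–4 therefore hold, with $M=3$.

For a bad sample, the point $(\widehat v,\ell u,\bar c)$ lies in $\mathcal B$. It minimizes the empirical averages of all three terms simultaneously, and it is the only point that does so. It is therefore the unique empirical minimizer, and the bounds of Step 5 persist. ∎

## 5. Conclusions and Future Work

Under growth of order $p$, smoothness of order $s>2$ frees ERM from polynomial dependence on the dimension exactly when $s>1+p/2$. It makes ERM minimax optimal in distance exactly when $s\ge p$. Three questions remain open.

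1. When $\min\{s,p\}>4$ and $s>1+p/2$, we determine the distance rate but not the excess risk rate. For admissible pairs, its exponent lies between $4\gamma$ and $\gamma\min\{s,p\}$. Closing the gap appears to require concentration for sums of random tensors (Bandeira et al., 2024).
2. We assume growth on a full ball around a unique minimizer. Growth relative to a solution set, or only within $\mathcal W$, is not covered.
3. For $s\le1+p/2$, we have not identified the exact power of $d$ in the sample complexity.

## Appendix A. Proof of Lemma 1

The bounded Hessians allow differentiation under the expectation, so $D$ is $C^2$ on $\mathcal B$. Fix a unit vector $e$, and minimize
$$D(y)-\frac\mu2\|y\|^2-3\mu r\langle e,y\rangle$$
over $\|y\|\le r$. This function vanishes at $0$. On the boundary it is at least $\Delta-\frac72\mu r^2>0$. It therefore has an interior minimizer $y$, at which
$$\nabla^2D(y)\succeq\mu I,\qquad\nabla D(y)=\mu y+3\mu re.$$
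Thus $y\in Y$ and $\langle\nabla D(y),e\rangle\ge2\mu r=\Delta/(2r)$.

The convex hull of $\nabla D(Y)$ is compact, and we have shown that its support function is at least $\Delta/(2r)$ in every unit direction. It therefore contains the stated ball. ∎

## Appendix B. Proof of Lemma 2

If $\|x-y\|\le\tau$, the claim follows from convexity. Otherwise, let $e=(x-y)/\|x-y\|$ and $q(t)=e^\top\nabla^2g(y+te)e\ge0$. The Taylor polynomial $P$ of $q$ at $0$, of degree $k-2$, satisfies $P(0)\ge\mu/2$ and $|q-P|\le H\tau^{s-2}$ on $[0,\tau]$.

Equip $[0,\tau]$ with the uniform probability measure. Its orthonormal Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$. By Cauchy–Schwarz,
$$\|P\|_\infty^2\le(k-1)^2\|P\|_2^2\le s^2\|P\|_\infty\|P\|_1,$$
so $\|P\|_1\ge\mu/(2s^2)$. Since $q$ is nonnegative, $q\ge|P|-H\tau^{s-2}$. Hence
$$\int_0^\tau q(t)\,dt\ge\tau\Big(\frac\mu{2s^2}-H\tau^{s-2}\Big)\ge\beta.$$
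The derivative of $t\mapsto g(y+te)$ is nondecreasing, and for $t\ge\tau$ it exceeds its initial value by at least $\beta$. Integrating proves the claim. ∎

## Appendix C. Proof of Lemma 3

We use two standard inequalities.

**Lemma 6** (Smale and Zhou, 2007). *Let $X_1,\dots,X_m$ be i.i.d. vectors in a Hilbert space, with $\|X_i\|\le A$ and $\mathbb E\|X_i\|^2\le S^2$. With probability at least $1-\delta'$,*
$$\Big\|\frac1m\sum_iX_i-\mathbb EX_1\Big\|\le\frac{2A\log(2/\delta')}m+\sqrt{\frac{2S^2\log(2/\delta')}m}.$$

**Lemma 7** (Tropp, 2012). *Let $X_1,\dots,X_m$ be i.i.d. symmetric $d\times d$ matrices, with $0\preceq X_i\preceq AI$ and $\mathbb EX_i\succeq\mu I$. Then $\frac1m\sum_iX_i\succeq\frac\mu2I$ with probability at least $1-de^{-m\mu/(8A)}$.*

By Lemma 1 and Carathéodory's theorem, we can write
$$-b=\sum_{j=1}^{d+1}\pi_j\nabla D(y_j),$$
where $\pi$ is a probability vector and $y_1,\dots,y_{d+1}\in Y$ are deterministic.

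Fix $y=y_j$. We have $\nabla D_f(y)=Qy$, where $Q=\int_0^1\nabla^2f(ty)\,dt$ satisfies $0\preceq Q\preceq LI$. Hence
$$\|\nabla D_f(y)\|\le Lr,\qquad\mathbb E\|\nabla D_f(y)\|^2\le L\langle\nabla D(y),y\rangle\le L\Delta.$$
Take $\delta'=\delta/(10(d+1))$, so that $\log(2/\delta')\le4\Lambda$. By Lemma 6 and (2), except with probability $\delta'$,
$$\|\nabla\widetilde D(y)-\nabla D(y)\|\le\frac{24Lr\Lambda}n+\sqrt{\frac{24L\Delta\Lambda}n}\le\frac\Delta\ell\le\frac\beta2.$$
Condition (2) and $\ell\ge256r$ also give $m\mu/(8L)\ge5\Lambda$. By Lemma 7, $\nabla^2\widetilde D(y)\succeq\frac\mu2I$, except with probability $de^{-5\Lambda}\le\delta'$.

Both conclusions hold for all $j$ with probability at least $1-\delta/5$. On that event, Lemma 2 and $\widetilde D(y_j)\ge0$ give, for every $x\in\mathcal B$,
$$\widetilde D(x)\ge\langle\nabla D(y_j),x-y_j\rangle+\frac\beta2\|x-y_j\|-\beta\tau\ge\langle\nabla D(y_j),x\rangle+\frac\beta2\|x\|-\Delta-\frac32\beta r.$$
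Use $\beta r\le\Delta/16$ and average with the weights $\pi_j$. ∎

## Appendix D. Proof of Lemma 4

For a unit vector $e$, let $q_e(t)=e^\top\nabla^2f(te)e$ on $[-R,R]$. It differs from its Taylor polynomial $\sum_{j\le k-2}a_jt^j$ by at most $H|t|^{s-2}$. Since $0\le q_e\le L$, equivalence of norms on polynomials of bounded degree gives
$$|a_j|R^j\le C_s'(L+HR^{s-2}).\tag{10}$$
Consequently,
$$|q_e(t)-a_0-a_1t|\le H'|t|^{s'-2},$$
where $a_1=0$ if $k=2$. For $s\le4$ this is Taylor's theorem. For $s>4$ it follows from (10), with $C_s$ large enough.

Let $Q=x^\top\nabla^2f(0)x$ and $E=H'\|x\|^{s'}$. After rescaling, the function $q(t)=x^\top\nabla^2f(tx)x$ satisfies $|q(t)-Q-bt|\le E$ on $[-1,1]$, for some $b$. Convexity gives $q(\pm1)\ge0$, so $|b|\le Q+E$. Finally, $D_f(x)=\int_0^1(1-t)q(t)\,dt$, and hence
$$\Big|D_f(x)-\frac Q2\Big|\le\frac{Q+E}6+\frac E2 .$$
Both inequalities follow. ∎

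## Appendix E. Proof of Lemma 5

We work on the ball of radius $2$, with derivative orders $2\le m\le k+1$. By (5) and Cauchy–Schwarz, for any coefficients $x_u$,
$$\Big\|\sum_{u\in T(t)}x_u\,u^{\otimes m}\Big\|\le2\max_u|x_u|.\tag{11}$$

The term $|v|^p$ satisfies Assumption 2 because $s<p$. By (11), the $m$-th derivative of the last term of (8) has norm $O(\ell^{s-m})$. Its Hessian is therefore bounded. Over a distance $h$, its $k$-th derivative varies by $O(\min\{\ell^\alpha,h\ell^{\alpha-1}\})=O(h^\alpha)$.

It remains to treat the sum of the terms $\Phi_j=\rho_j^p\varphi(g_j)$.

**The scale parameters.** Let $b_j=\rho_j^{p-2}\tau_j^{2-s}$.

- If $\rho_j\le\ell$, then $b_j=\rho_j^{p+2-2s}\ell^{s-2}\le1$. This is immediate when $p+2-2s\ge0$. Otherwise, it follows from $\rho_j\ge r$ and $\ell^{s-2}=r^{2s-2-p}$.
- If $\rho_j>\ell$, then $b_j=\rho_j^{p-s}\le1$.

Summing a geometric series in each range gives
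$$b_j\le1,\qquad\sum_j\frac{\tau_j}{\rho_j}\,b_j=O(1).\tag{12}$$

**One scale.** By (11) and $\tau_j\le\rho_j$,
$$\|\nabla^mg_j\|=O\big((\tau_j/\rho_j)^2\,\tau_j^{-m}\big)\qquad(m\ge2).$$
Since $\|\nabla G_j(t)\|\le4$, the point $t-\frac14\nabla G_j(t)$ has norm at most $3$. Evaluating $G_j$ there and using (6) gives $\|\nabla G_j(t)\|^2\le\frac{16}3G_j(t)$. Thus, wherever $g_j\le5$,
$$\|\nabla g_j\|=O(\rho_j^{-1})=O\big((\tau_j/\rho_j)\,\tau_j^{-1}\big).$$

Expand $\nabla^m\Phi_j$ by Faà di Bruno's formula, as a sum over partitions of $\{1,\dots,m\}$. Terms with two or more blocks contain a derivative of $\varphi$ of order at least two, so they vanish unless $g_j\le5$. For $m=2$ we obtain
$$\|\nabla^2\Phi_j\|=O(\rho_j^{p-2})=O(\tau_j^{s-2}).\tag{13}$$
For $m\ge3$, every partition with at least two blocks contributes at least three factors of $\tau_j/\rho_j$. So does the $v$-derivative in the one-block term for $j=0$. Hence
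$$\nabla^m\Phi_j=-b_j\tau_j^{s-m}\varphi'(g_j)\sum_{u\in V}\psi^{(m)}\Big(\frac{\langle u,t\rangle}{\tau_j}\Big)u^{\otimes m}+O\Big(\frac{\tau_j}{\rho_j}\,b_j\,\tau_j^{s-m}\Big).\tag{14}$$

**Summing over scales.** For $m\ge3$, the factor $\psi^{(m)}(\langle u,t\rangle/\tau_j)$ is nonzero only if $\tau_j<|\langle u,t\rangle|<2\tau_j$. For each $u$, this happens for at most one $j$. Combining (11), (12) and (14), we get for every set $J$ of scales
$$\Big\|\nabla^m\sum_{j\in J}\Phi_j\Big\|=O\Big(\max_{j\in J}\tau_j^{s-m}\Big).\tag{15}$$
For $m=2$, the same bound follows by summing the geometric series in (13). In particular, the Hessian is bounded.

Finally, take two points at distance $h$. For the scales with $\tau_j<h$, use (15) with $m=k$. They change the $k$-th derivative by $O(h^\alpha)$. For the other scales, use (15) with $m=k+1$ along the segment between the points. They change it by $O(h\cdot h^{\alpha-1})=O(h^\alpha)$. ∎

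## Appendix F. Proofs of Corollaries 2 and 3

We apply Theorem 1 with $\Delta=\lambda r^p$. For $r\le1$, formula (1) gives $\ell=O(r^\theta)$. Condition (2) then holds provided that
$$\lambda r^{p-1}\ge200\varepsilon_n\qquad\text{and}\qquad r^{p-2\theta}\ge C'\Lambda/n,\tag{16}$$
for a suitable constant $C'$. The resulting excess risk is $O(r^p+r^{\theta s'})=O(r^{\theta\min\{s,p,4\}})$.

For Corollary 2, choose $r$ by $\lambda r^{p-1}=400M\sqrt{\Lambda_0/n}$. Since $\chi\ge1$, taking $C$ large makes $\Lambda_0/n$ small. This gives $r\le1$, $\ell\le R$, and the first part of (16). Moreover, $nr^{p-2\theta}=\Omega(n^{1/\chi})$, which gives the second part.

For Corollary 3, we have $\theta=1$. Nonnegativity and global smoothness imply $\|\nabla f(w_*)\|^2\le2Lf(w_*)$, so we may take $\sigma^2=\min\{2LF_*,M^2\}$. Choose $r$ by $\lambda r^{p-1}=200\varepsilon_n$. Again $r\le1$ and $\ell\le R$ for large $C$. Since $\varepsilon_n\ge M/n$, we have $nr^{p-2}=\Omega(n^{1/(p-1)})$, so (16) holds. The excess risk is $O(r^p)=O(\varepsilon_n^{p/(p-1)})$. ∎

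## Appendix G. Reduction to Admissible Pairs

Suppose that Assumptions 1–4 hold, that $s>p$, and that $p$ is not an even integer. Let $p'=2\lfloor p/2\rfloor$. Constants below depend only on $s,p,L,H,\lambda,R$.

For a unit vector $e$, write
$$D(te)=\sum_{j=2}^ka_jt^j+O(|t|^s).$$
The coefficients are uniformly bounded, by (10). The even part of this function is at least $\lambda|t|^p$, and every even degree above $p'$ exceeds $p$. Evaluating at a sufficiently small fixed $t$ therefore shows that $\max_{j\le p'}|a_j|\ge c$.

By equivalence of norms, for $0<t\le1$ the polynomial $\sum_{j\le p'}a_jx^j$ has supremum norm at least $c't^{p'}$ on $[0,t]$. The other terms are $O(t^{\min\{p'+1,s\}})$. Since $D(te)$ is nonnegative and nondecreasing for $t\ge0$, we get $D(te)\ge c''t^{p'}$ for all small $t$. Monotonicity extends this to $t\le R$ with a smaller constant.

Thus Assumption 4 holds for the admissible pair $(s,p')$. Conversely, on a bounded ball, growth of order $p'$ implies growth of order $p$. The two pairs therefore have the same worst-case rates. ∎
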